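\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hspace*{\fill}$\nabla$\medskip}
\newcommand{\erem}{\hspace*{\fill}$\Box$}

\begin{document}
\title{\bf Discrete-Time Adaptive State Tracking with Finite Gain:
A Necessary and Sufficient Condition for Families of Controllable Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continuous time, the Lyapunov method gives adaptive state tracking
controllers that satisfy a dissipation inequality and hence have a finite
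$L^2$ gain, with bias, from disturbance to tracking error. This paper
determines when that property can be obtained for the plant
$x(t+1)=Ax(t)+Bu(t)+w(t)$. The state is measured exactly, $(A,B)$ lies in
an arbitrary, possibly unbounded, family of controllable pairs with $B$ of
full column rank, and the gain may depend on the plant. A deterministic
causal controller with this property exists if and only if the index
\[
\nu(A,B)=\sup_{0<r<\rho(A)}\min\Big\{r,\
\Big(\max_{|z|=r}\|(zI-A)^{-1}B\|\Big)^{-1}\Big\}
\]
is bounded on the family, where $\rho(A)$ is the spectral radius. If the
index is unbounded, a finite gain on one plant forces instability on
another. If it is bounded, a switching controller that knows only the
dimensions and this bound has finite $L^2$ and $L^\infty$ gains, and under
$L^2$ disturbances it asymptotically tracks every bounded trajectory of the
undisturbed plant. It uses no matching condition and no sign or structure
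of the input gain. For single-input plants matched to a controllable
reference model by nominal gains $k_1^*$ and $k_2^*$, the condition is that
$|k_1^*|/(1+|k_2^*|)$ be bounded.
\end{abstract}

\section{Introduction}
An adaptive state tracking controller makes the state of an unknown plant
follow a prescribed trajectory. For continuous-time plants matched to a
reference model, the standard solution comes from a Lyapunov function that
is quadratic in the tracking and parameter errors \cite{na89}, \cite{t03}.
This function also bounds the energy of the tracking error by a constant
plus a multiple of the energy of any disturbance. In the single-input case
the designer needs to know only one sign.

Tao \cite{t23} pointed out that this method has resisted transfer to
discrete time, and obtained asymptotic tracking from normalized gradient
algorithms instead. Two questions arise from that work. The first is
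whether a discrete-time design can have the Lyapunov property
\cite[Remark 3.2]{t23}. The second is which prior knowledge is really
needed. The schemes of \cite{t23} use matching equations together with
signs and bounds of the input gain, and the direct multi-input scheme needs
that gain to be diagonal.

Earlier results answer parts of these questions. Without disturbances,
multivariable discrete-time tracking goes back to \cite{grc80},
stabilization needs very little prior knowledge \cite{m85}, and structural
assumptions on the input gain can be removed from matched state tracking
\cite{wbw25}. Logarithmic Lyapunov functions are available \cite{ab05}, but
they do not give a linear gain. Finite gains have been obtained by
searching through controllers \cite{cp88}, by minimax design for finitely
many plants \cite{r21}, by large probing inputs for fully actuated plants
\cite{cghm21}, and by projection algorithms for minimum-phase plants
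\cite{sm21}. Recent work finds the optimal peak gain for a scalar interval
of plants \cite{h26} and treats robust exponential stabilization of compact
families \cite{shw26}. These gain and robustness results assume bounded
parameter sets. On the negative side, the optimal gain grows with the
uncertainty already for first-order plants \cite{mr03}; see also the
examples and counterexamples of \cite{v04} and the nonlinear gain bounds
for universal controllers in \cite{f08}. We know of no earlier criterion
that decides, for an arbitrary family of controllable plants, whether one
controller can give a finite gain on each member.

\medskip
In this paper, we give such a criterion for controllable plants with
exactly measured state and an input matrix of full column rank. It answers
both questions when the Lyapunov property is understood as the dissipation
inequality above. A finite gain on one plant limits how fast a
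discrete-time controller can increase its input on every plant, and the
index $\nu$ identifies the plants that cannot be stabilized under such a
limit. The main work is to show that there is no other obstruction. The
controller constructed for this purpose establishes solvability; its gains
depend on the plant and can be very large.

\medskip
Section 2 formulates the problem and states the main theorem. Section 3
proves that the condition is necessary. Section 4 develops the adaptive
controller and proves sufficiency. Section 5 applies the criterion to the
model reference problems of \cite{t23} and gives examples.

\section{Adaptive State Tracking with Finite Gain}
In this section, we describe the plant, identify the property of the
continuous-time design that is to be reproduced, and state when this can be
done. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the
induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $B^+$ for
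the pseudoinverse. A maximum or supremum over an empty set is zero.

\subsection{Problem Formulation}
The plant is
\begin{equation}
x(t+1)=Ax(t)+Bu(t)+w(t),\quad x(t)\in R^n,\ u(t)\in R^M,\ t=0,1,\ldots,
\label{plant}
\end{equation}
where $w$ is an arbitrary unmeasured disturbance and $(A,B)$ is an unknown
member of a nonempty family $\cP$. The reference is a bounded sequence
$x_m(t)\in R^n$, and the tracking error is $e(t)=x(t)-x_m(t)$.

\begin{description}
\item[] {\bf Assumption (A1)}: Each $(A,B)\in\cP$ is controllable, and $B$
has full column rank.
\item[] {\bf Assumption (A2)}: The input $u(t)$ is a deterministic function
of $x(0),\ldots,x(t)$ and $x_m(0),\ldots,x_m(t+1)$.
\end{description}

A {\it controller} is any sequence of such functions. If $x_m$ comes from a
reference model, $x_m(t+1)$ is indeed known at time $t$. With
\begin{equation}
\phi(t)=[x_m^T(t+1),x_m^T(t)]^T,\quad L^*=B^+[I,-A],\quad
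\delta(t)=(I-BB^+)[I,-A]\phi(t),
\end{equation}
the tracking error equation is
\begin{equation}
e(t+1)=Ae(t)+B(u(t)-L^*\phi(t))+w(t)-\delta(t).
\label{err}
\end{equation}
The reference is {\it feasible} if $\delta=0$, that is, if it is a state
trajectory of the undisturbed plant for some input. That input is not known
to the controller.

\subsection{The Lyapunov Property}
For the matched single-input problem in continuous time, the classical
design uses
\begin{equation}
V=e^TPe+\frac{1}{|k_2^*|}\tilde\theta^T\Gamma_\theta^{-1}\tilde\theta,
\label{Vc}
\end{equation}
where $\tilde\theta$ is the controller parameter error, $k_2^*$ is the
nominal feedforward gain, and $P,\Gamma_\theta>0$
\cite[Section 2.2]{t23}. An additive disturbance gives
$\dot V=-e^TQe+2e^TPw$ with $Q>0$. A multiple of $V$ therefore satisfies
$\dot V\le-|e|^2+c|w|^2$, however large the plant parameters are. We retain
this inequality and leave the forms of $V$ and of the controller free.

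\begin{defn}\label{lyap}
A controller is a Lyapunov design for $\cP$ if, for each plant in $\cP$ and
each bounded feasible reference, there are a constant $c$ and functions
$V(t)\ge0$ of $x(0),\ldots,x(t)$ such that, for all $x(0)$ and $w$,
\begin{equation}
V(0)\le c(1+|x(0)|^2),\quad V(t+1)-V(t)\le-|e(t)|^2+c|w(t)|^2.
\label{diss}
\end{equation}
\end{defn}

This is equivalent to the finite-gain inequality
\begin{equation}
\sum_{s=0}^t|e(s)|^2\le c\Big(1+|x(0)|^2+\sum_{s=0}^{t-1}|w(s)|^2\Big).
\label{gain}
\end{equation}
To obtain (\ref{gain}), sum (\ref{diss}) and take $w(t)=0$. Conversely, let
$V(t)$ be the available storage \cite{w72}, namely the supremum of
$\sum_{s=t}^{t'}|e(s)|^2-c\sum_{s=t}^{t'-1}|w(s)|^2$ over $t'\ge t$ and
future disturbances. It is finite by (\ref{gain}) and satisfies
(\ref{diss}).

\begin{rem}\label{taorem}\rm
Remark 3.2 of \cite{t23} asks for an update $\theta(t+1)=\theta(t)+g(t)$
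under which (\ref{Vc}) decreases by $e^T(t)Qe(t)$ in an undisturbed step.
Suppose that $g(t)$ uses data up to time $t$ and achieves this after every
history. A disturbance changes $V(t+1)$ by
$2w^T(t)Pe(t+1)-w^T(t)Pw(t)\le\varepsilon|e(t+1)|^2+c_\varepsilon|w(t)|^2$.
For small $\varepsilon>0$, a multiple of $V-\varepsilon|e|^2$ then satisfies
(\ref{diss}). Thus Definition \ref{lyap} includes any such design. \erem
\end{rem}

\subsection{The Solvability Condition}
Let $G(z)=(zI-A)^{-1}B$ and $\|G\|_r=\max_{|z|=r}\|G(z)\|$, with
$\|G\|_r=\infty$ if $A$ has an eigenvalue of modulus $r$. Define
\begin{equation}
\nu(A,B)=\sup_{0<r<\rho(A)}\min\{r,\ 1/\|G\|_r\}.
\label{nu}
\end{equation}
The index is large when $G$ is small on a large circle that has a pole
outside it.

\begin{thm}\label{main}
Under Assumptions (A1) and (A2), the following are equivalent:

(i) $\sup_{(A,B)\in\cP}\nu(A,B)<\infty$.

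(ii) There is a Lyapunov design for $\cP$.

(iii) There is a controller which, for $x_m=0$, keeps the undisturbed state
of every plant in $\cP$ bounded from every initial state, and which on at
least one plant in $\cP$ satisfies
\begin{equation}
|x(t)|\le\gamma\Big(1+|x(0)|+\sum_{s=0}^{t-1}|w(s)|\Big)
\label{weak}
\end{equation}
for some $\gamma\ge1$ and all $x(0)$, $w$ and $t$.

(iv) There is a controller such that each plant in $\cP$ has constants $C$
and $J$ for which, for all $x(0)$, $w$, bounded $x_m$ and $t\ge0$,
\begin{align}
\sum_{s=0}^t|e(s)|^2&\le C\Big(|x(0)|^2+\|x_m\|_\infty^2+
\sum_{s=0}^{t-1}\big(|w(s)|^2+|\delta(s)|^2\big)\Big),\label{l2}\\
|x(t)|+|u(t)|&\le C\Big(|x(0)|+\|x_m\|_\infty+\max_{0\le s<t}|w(s)|\Big).
\label{linf}
\end{align}
If $x_m=0$, then also, with $w(-1)=x(0)$ and $w(s)=0$ for $s<-1$,
\begin{equation}
|x(t)|+|u(t)|\le C\max_{t-2J\le s<t}|w(s)|.
\label{fir}
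\end{equation}
Under (i), the controller in (iv) can be chosen to depend only on $n$, $M$
and an upper bound for $\nu$ on $\cP$.
\end{thm}

By (\ref{l2}), $\lim_{t\to\infty}e(t)=0$ whenever $w,\delta\in L^2$. The
equivalence of (\ref{diss}) and (\ref{gain}) shows that (iv) implies (ii)
and that (ii) implies (iii). Section 3 proves that (iii) implies (i), and
Section 4 proves that (i) implies (iv).

\section{Necessity of the Condition}
In this section, we use a device familiar from lower bounds in worst-case
adaptive control: a disturbance can make one plant imitate another. It
turns (\ref{weak}) into a restriction on the controller alone.

\begin{thm}\label{nec}
Let $x_m=0$. Suppose that a controller satisfies (\ref{weak}) on a plant
$(A_0,B_0)$ with $B_0$ of full column rank, and put
$\gamma_0=\gamma\|B_0^+\|(1+\|A_0\|+\|B_0\|)$. Then every plant of the same
dimensions with $\nu(A,B)>8\gamma_0$ has an initial state from which its
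undisturbed closed-loop state is unbounded.
\end{thm}

\pf Let $(x,u)$ be an undisturbed closed-loop trajectory of $(A,B)$. The
plant $(A_0,B_0)$ reproduces it up to time $t$ under the disturbance
$w(s)=x(s+1)-A_0x(s)-B_0u(s)$, $s<t$. Take $w(t)=0$ and apply (\ref{weak})
to the next state $A_0x(t)+B_0u(t)$. This gives
\begin{equation}
|u(t)|\le\gamma_0\Big(1+\sum_{s=0}^t|x(s)|+\sum_{s=0}^{t-1}|u(s)|\Big).
\label{rate}
\end{equation}

Choose $r$ with $8\gamma_0<r<\rho(A)$ and $\|G\|_r<1/(8\gamma_0)$. Choose
$x(0)$ of norm $2$ in the real invariant subspace belonging to the
eigenvalues outside $|z|=r$, and suppose that $x$ is bounded. Put
$\|x\|_{2,r}^2=\sum_{t\ge0}r^{-2t}|x(t)|^2$. In this norm the constant
sequence $1$ has norm at most $2$, and the two summations in (\ref{rate})
have gains at most $r/(r-1)\le2$ and $1/(r-1)\le1/(2\gamma_0)$, since
$\gamma_0\ge1$. Applying these bounds on finite intervals and passing to
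the limit, we obtain
\[
\|u\|_{2,r}\le4\gamma_0(1+\|x\|_{2,r}).
\]
The $z$-transforms therefore satisfy, in $L^2$ of the circle $|z|=r$,
\[
X(z)=G(z)U(z)+z(zI-A)^{-1}x(0).
\]
By the choice of $x(0)$, the last term contains only positive powers of $z$
on this circle, so it is orthogonal to $X$. Hence
$\|x\|_{2,r}\le\|G\|_r\|u\|_{2,r}\le\frac12(1+\|x\|_{2,r})$. This gives
$|x(0)|\le\|x\|_{2,r}\le1$, a contradiction. \epf

In particular, (iii) implies (i) in Theorem \ref{main}.

\section{Adaptive Control Design}
In this section, we first show that a known plant of bounded index can be
steered to zero under a restriction like (\ref{rate}), with an input that
is exciting except during a fixed number of final steps. We then apply such
inputs to estimated models. The excitation ensures that a wrong model is
abandoned before the signals become too large.

Fix $\bar\nu\ge1$ with $\bar\nu>\sup_\cP\nu$, and put $r_0=4\bar\nu$. Let
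$\cQ\supset\cP$ be the set of all controllable pairs with $B$ of full
column rank and $\nu(A,B)<\bar\nu$.

\subsection{Nominal Control}
In this subsection, $c$ denotes positive constants that depend only on $n$,
$M$ and $\bar\nu$ and may change from line to line.

\medskip
{\bf Plant parametrization}. With $\lambda_i$ the eigenvalues of $A$, write
\[
d(z)=\prod_{i=1}^n\Big(1-\frac{\lambda_i}{z}\Big)=\sum_{j=0}^nd_jz^{-j},
\qquad d(z)G(z)=\sum_{j=1}^nN_jz^{-j}.
\]
Here $d_0=1$ and $N_j=\sum_{i<j}d_iH_{j-i}$, where $H_j=A^{j-1}B$. Define
\[
\alpha(r)=\max_{0\le j\le n}|d_j|r^{-j},\qquad
\beta(r)=\max_{1\le j\le n}\|N_j\|r^{-j},
\]
and note that
\begin{equation}
1\le\alpha(r)\le\sum_{j=0}^n|d_j|r^{-j}\le\prod_{i=1}^n(1+|\lambda_i|/r).
\label{alpha}
\end{equation}

\begin{lem}\label{index}
(i) The set $\cQ$ is open.

(ii) If $(A,B)\in\cQ$ and $r_0\le r\le2\rho(A)$, then
$\alpha(r)\le c\beta(r)$.
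\end{lem}

\pf (i) The rank conditions are open. Suppose that $(A_k,B_k)$ tends to a
controllable pair $(A,B)$ and that $\nu(A_k,B_k)\ge\bar\nu$. For
$0<\nu'<\bar\nu$, choose $s_k\in(\nu',\rho(A_k))$ such that the transfer
matrices satisfy $\|G_k\|_{s_k}<1/\nu'$. Along a subsequence,
$s_k\to r\in[\nu',\rho(A)]$. If a nonzero row vector $y$ satisfied $yA=zy$
with $|z|=r$, then, with $z_k=zs_k/r$,
\[
yB_k=y(z_kI-A_k)G_k(z_k)\to0,
\]
contrary to controllability. So the circle $|z|=r$ contains no eigenvalue,
$r<\rho(A)$, and $\|G\|_r\le1/\nu'$. Thus $\nu(A,B)\ge\nu'$ for all such
$\nu'$, and $(A,B)\notin\cQ$.

(ii) Divide $(r/4,r/2)$ into $n+1$ equal open intervals. One contains no
$|\lambda_i|$; let $r'$ be its midpoint. Then
$|r'-|\lambda_i||\ge r'/(4n+4)$, so
$r'+|\lambda_i|\le(8n+9)|r'-|\lambda_i||$. By (\ref{alpha}),
$|d(z)|\ge(8n+9)^{-n}\alpha(r')$ on $|z|=r'$. Since
$\bar\nu<r'<\rho(A)$, the definition of $\nu$ gives
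\[
1/\bar\nu<\|G\|_{r'}\le n(8n+9)^n\beta(r')/\alpha(r').
\]
Finally, $\alpha(r)\le\alpha(r')$ and $\beta(r')\le4^n\beta(r)$. \epf

{\bf Exciting inputs}. Concatenate all words of length $n+1$ over the
alphabet $\{-1,1\}^M$ and repeat the result periodically, to form a
sequence $\chi(t)$. Let $T_p$ be twice the length of the concatenation.
Then any $T_p$ consecutive terms contain every such word. Put
\[
\Omega(t)=\{\omega\in R^M:\ 1\le\chi_i(t)\omega_i\le2,\ i=1,\ldots,M\},
\qquad h=n^2+n.
\]

\begin{lem}\label{man}
There are a constant $\Gamma$, depending only on $n$, $M$ and $\bar\nu$,
and a locally bounded integer-valued function $T_0$ on $\cQ$ with the
following property. Let $(A,B)\in\cQ$, let $T\ge T_0(A,B)$ be an integer,
and let $\ell(-1)>0$ and $|x(0)|\le\ell(-1)$. Then there are an undisturbed
trajectory $(x,u)$ with $x(T+h)=0$ and numbers $\ell(t)$ such that, for
$0\le t<T+h$,
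\begin{gather}
\max\{2\ell(t-1),|x(t)|\}\le\ell(t)\le\Gamma\max\{\ell(t-1),|x(t)|\},
\label{m1}\\
|u(t)|\le2\sqrt M\,\ell(t),\qquad
u(t)\in\ell(t)\Omega(t)\ \mbox{ if } t<T.\label{m2}
\end{gather}
\end{lem}

We call this trajectory a {\it maneuver} and $\ell(t)$ its {\it level}. The
point is that $\Gamma$ and $h$ are uniform over the unbounded set $\cQ$.
The input first grows until it dominates the initial state. Its growth rate
is then lowered through the breakpoints of $\beta$, which are given by the
Newton polygon of the numerator. Lemma \ref{index} keeps the input bounded
by a multiple of the state at each of these rates.

\medskip
\pf By scaling, take $\ell(-1)=1$.

{\it Step 1: The initial growth rate}. Let
$\beta_0=1/(n2^{n+1}\sqrt M)$, and let $R_1$ be the least
$r\ge\max\{r_0,2\rho(A)\}$ with $\beta(r)\le\beta_0$. It is locally bounded,
because $R_1\le\max\{r_0,2\rho(A),\max_j\|N_j\|/\beta_0\}$. If $R_1>r_0$,
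then
\begin{equation}
\alpha(r)\le c\beta(r),\qquad r_0\le r\le R_1.
\label{dom}
\end{equation}
For $r\le2\rho(A)$ this is Lemma \ref{index}. If $r>2\rho(A)$, then
$R_1>\max\{r_0,2\rho(A)\}$, so $\beta(r)\ge\beta(R_1)=\beta_0$, while
$\alpha(r)\le2^n$.

{\it Step 2: The input before time $T$}. Extend the trajectory to negative
times, with zero signals before time $-n$ and with the minimum-norm input
that steers $x(-n)=0$ to $x(0)$. Put
\[
\Lambda=R_1^n\max\{1,\|[H_1,\ldots,H_n]^+\|\},\qquad
E(t)=\Lambda R_1^t\quad(t\le T).
\]
Then $|u(t)|\le E(t)$ for $t<0$, and $\ell(-1)\le E(-1)$. Define $v$, zero
before time $-n$, by the first of the identities
\begin{equation}
u(t)=\sum_{j=0}^nd_jv(t-j),\qquad
x(t)=\sum_{j\ge1}H_ju(t-j)=\sum_{j=1}^nN_jv(t-j).
\label{partial}
\end{equation}
For $0\le t<T$, with a constant $\Gamma_1\ge2$ fixed in Step 3, set
\[
\ell(t)=\min\big\{E(t),\ \Gamma_1\max\{\ell(t-1),|x(t)|\}\big\},\qquad
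u(t)=\ell(t)\omega(t),\quad\omega(t)\in\Omega(t).
\]
Since $R_1\ge2\rho(A)$, the absolute values of the coefficients of $z^{-j}$
in $1/d(z)$, weighted by $R_1^{-j}$, sum to at most $2^n$. Therefore
\begin{equation}
|v(t)|\le2^{n+1}\sqrt M\,E(t),\qquad
|x(t)|\le\frac{\beta(R_1)}{\beta_0}E(t)\le E(t),\qquad t<T.
\label{venv}
\end{equation}
Also $2\ell(t-1)\le2E(t-1)\le E(t)$. Thus (\ref{m1}) and (\ref{m2}) hold
for $t<T$ whenever $\Gamma\ge\Gamma_1$.

We choose $\omega(t)$ to prevent cancellation in (\ref{partial}). Given any
$2n$ affine maps $\omega\mapsto p_i+F_i\omega$, some $\omega\in\Omega(t)$
satisfies
\begin{equation}
|p_i+F_i\omega|\ge\varepsilon\|F_i\|\ \mbox{ for all } i,\qquad
\varepsilon=1/(8n\sqrt M).
\label{anti}
\end{equation}
Indeed, $F_i$ has a column of norm at least $\|F_i\|/\sqrt M$. Fixing the
other coordinates shows that the $i$th inequality fails on a set of volume
at most $2\varepsilon\sqrt M=1/(4n)$, whereas $\Omega(t)$ has volume one.

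Consider the partial sums
\[
y_j(t)=\sum_{i\ge j}H_iu(t-i),\qquad y_j'(t)=\sum_{i=j}^nN_iv(t-i),
\qquad 1\le j\le n.
\]
Given the past, $y_j(t+j)$ and $y_j'(t+j)$ are affine in $\omega(t)$, with
linear parts $\ell(t)H_j$ and $\ell(t)N_j$. Choose $\omega(t)$ by
(\ref{anti}), so that
\begin{equation}
|y_j(t+j)|\ge\varepsilon\ell(t)\|H_j\|,\qquad
|y_j'(t+j)|\ge\varepsilon\ell(t)\|N_j\|.
\label{choice}
\end{equation}
For $1\le i<\min\{n,t\}$ this gives
$|y_{i+1}(t)|\le|y_i(t)|+|H_iu(t-i)|\le(1+2\sqrt M/\varepsilon)|y_i(t)|$.
Since $y_1(t)=x(t)$, it follows that
\begin{equation}
\|H_j\|\ell(t-j)\le c|x(t)|,\qquad 1\le j\le\min\{n,t\},\quad t<T,
\label{lowH}
\end{equation}
with $c$ independent of $\Gamma_1$.

{\it Step 3: The level reaches $E$}. We claim that $\Gamma_1$ can be
chosen, depending only on $n$, $M$ and $\bar\nu$, so that for some
$j\in\{1,\ldots,n\}$,
\begin{equation}
\frac{\ell(t)}{E(t)}\ge\min\Big\{1,\ 2\frac{\ell(t-j)}{E(t-j)}\Big\},
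\qquad j\le t<T.
\label{catch}
\end{equation}
If $R_1=r_0$, take $j=1$ and $\Gamma_1\ge2r_0$. If $R_1>r_0$, then
(\ref{alpha}) and (\ref{dom}) give
$1\le c\beta(R_1)\le c\,2^n\max_{j\le n}\|H_j\|R_1^{-j}$. For a maximizing
$j$, (\ref{lowH}) yields $R_1^j\ell(t-j)\le c|x(t)|$, and
$\Gamma_1\ge2c$ proves the claim.

For $0\le t<n$, the ratio $\ell(t)/E(t)$ is at least $1/(\Lambda R_1^n)$.
Define the locally bounded function
$T_0=n+n\lceil\log_2(\Lambda R_1^n)\rceil$. For $T\ge T_0$, (\ref{catch})
gives $\ell(t)=E(t)$ on $T-n\le t<T$.

{\it Step 4: The input from time $T$ on}. We now prescribe $v$ and obtain
$u$ from (\ref{partial}). If $R_1=r_0$, set $v(t)=0$ for $t\ge T$. In this
case $|d_j|\le c$, so (\ref{venv}) gives $|u(t)|\le c\ell(T-1)$ for
$t\ge T$. Both $x$ and $u$ vanish from time $T+n$ on.

Suppose that $R_1>r_0$. The function $\log\beta$ is a maximum of at most
$n$ affine functions of $\log r$. Hence there are
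$R_1>R_2>\cdots>R_k=r_0$, with $2\le k\le n+1$, such that a single index
$j_i$ attains the maximum defining $\beta$ throughout $[R_{i+1},R_i]$. Put
$t_i=T+(i-1)n$ and extend $E$ by
\[
E(t+1)=R_{i+1}E(t)\quad(t_i\le t<t_{i+1}),\qquad
E(t+1)=r_0E(t)\quad(t\ge t_k).
\]
The sequence $\log E$ is concave. Set $v(t)=0$ for $t\ge t_k$. For
$T\le t<t_k$, set $v(t)=E(t)\omega(t)$, using (\ref{anti}) to ensure
$|y_j'(t+j)|\ge\varepsilon E(t)\|N_j\|$ for all $j$. By (\ref{choice}) and
Step 3, these inequalities also hold for $T-n\le t<T$. Since
$|v(t)|\le cE(t)$ for all $t$, the argument for (\ref{lowH}) gives
\begin{equation}
\|N_j\|E(t-j)\le c|x(t)|,\qquad 1\le j\le n,\quad T\le t\le t_k.
\label{lowN}
\end{equation}

Let $t_i\le t\le t_{i+1}$, $j=j_i$, and $r=E(t-j+1)/E(t-j)$. Then $r$
equals $R_i$ or $R_{i+1}$, and in both cases $\beta(r)=\|N_j\|r^{-j}$.
Concavity gives $E(t-l)\le r^{j-l}E(t-j)$ for every $l$. Using (\ref{dom})
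and (\ref{lowN}), we obtain
\[
|u(t)|\le c\sum_{l=0}^n|d_l|E(t-l)\le c\alpha(r)r^jE(t-j)
\le c\|N_j\|E(t-j)\le c|x(t)|.
\]
For $t_k<t<t_k+n$, use $E(s)\le r_0^{s-t_k}E(t_k)$ and $j=j_{k-1}$ to get
\[
|u(t)|\le c\alpha(r_0)E(t_k)\le c\beta(r_0)E(t_k)
=c\|N_j\|E(t_k-j)\le c|x(t_k)|.
\]
Both $x$ and $u$ vanish from time $t_k+n\le T+h$ on.

In either case, set $\ell(t)=\Gamma\max\{\ell(t-1),|x(t)|\}$ for $t\ge T$,
with $\Gamma$ at least $\Gamma_1$ and the constants in these input bounds.
Then (\ref{m1}) and (\ref{m2}) hold throughout. \epf

\subsection{Adaptive Control Scheme}
For a model $\Theta=[\hat A,\hat B]\in\cQ$, let $K$ and $P$ be the gain and
cost matrix of the linear quadratic regulator with unit weights. With
$A_c=\hat A+\hat BK$, they satisfy
\begin{equation}
P=I+K^TK+A_c^TPA_c.
\label{lqr}
\end{equation}
Define
\[
p=\|P\|,\quad L_0=\hat B^+[I,-\hat A],\quad\kappa=6p+\|L_0\|,\quad
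T=\max\{T_0(\Theta),\lceil\log_2\kappa\rceil\}.
\]
Then $p\ge1$ and $\|K\|^2\le p$. All these quantities are locally bounded
on $\cQ$. For $P$, this follows by comparing the optimal cost with that of
the minimum-norm $n$-step transfer to zero.

The controller works in cycles, the first of which starts at time $0$. When
a cycle ends at time $t$, the next starts at the same time and supplies
$u(t)$. A cycle starting at time $\tau$ fixes
\[
\Phi=2\max_{0\le s\le\tau}|\phi(s)|,\qquad\sigma=|x(\tau)|+\Phi,
\]
and has up to three stages. Restarting identification at the current signal
size is also used in \cite{cghm21}.

\medskip
{\bf Stage 1: Parameter estimation}. Apply $u(t)=\sigma\chi(t)$ for
$\tau\le t<\tau'=\tau+T_p$. With $\psi(t)=[x^T(t),u^T(t)]^T$, let $\Theta$
be the minimum-norm minimizer of
$\sum_{t=\tau}^{\tau'-1}|x(t+1)-\Theta\psi(t)|^2$. If $\sigma=0$ or
$\Theta\notin\cQ$, end the cycle at $\tau'$.

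\medskip
{\bf Stage 2: Maneuver}. Put $\sigma'=\sigma+|x(\tau')|$. By any fixed
rule, select a maneuver $(\hat x,\hat u,\ell)$ of length $T+h$ for the
model $\Theta$, shifted to start at $\tau'$, with $\hat x(\tau')=x(\tau')$
and $\ell(\tau'-1)=\sigma'$. At each $t=\tau',\ldots,\tau'+T+h$, test
\begin{equation}
|x(t)-\hat x(t)|\le\sigma',\qquad|\phi(t)|\le\sigma.
\label{test2}
\end{equation}
If a test fails, end the cycle. Otherwise apply $u(t)=\hat u(t)$ if
$t<\tau'+T+h$, and call the stage {\it completed} if $t=\tau'+T+h$. Let
$\tau''$ be the time of failure or completion, with $\tau''=\tau'$ if
Stage 2 is not entered.

\medskip
{\bf Stage 3: Gradient adaptation}. After completion, end the cycle if
$\Phi=0$. Otherwise set $L(\tau'')=L_0$ and use the control and adaptive
laws
\begin{align}
u(t)&=Ke(t)+L(t)\phi(t),\label{law}\\
L(t+1)&=L(t)-\frac{\epsilon(t)\phi^T(t)}{\Phi^2},\qquad
\epsilon(t)=\hat B^+\big(e(t+1)-A_ce(t)\big).\label{update}
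\end{align}
Before applying (\ref{law}) at time $t\ge\tau''$, test
\begin{equation}
|\phi(t)|\le\Phi,\qquad|Ke(t)+L(t)\phi(t)|\le\kappa\Phi,\qquad
\sum_{s=\tau''}^t|e(s)|^2\le\kappa^2\Phi^2,
\label{test3}
\end{equation}
and end the cycle if a test fails.

\subsection{Stability Analysis}
Fix the true plant $\Theta^*=[A,B]\in\cQ$. By Lemma \ref{index}, there is a
closed ball $\cU\subset\cQ$ of positive radius centered at $\Theta^*$. On
it, $T$, $p$, $\kappa$ and $\|\hat B^+\|$ are bounded. The ball is used
only in the analysis. From now on, constants may depend on $\Theta^*$ as
well as on $n$, $M$ and $\bar\nu$, but not on the estimate, the cycle or
the signals. The letter $C$ denotes such constants.

We first need a quantitative form of the fact that an exciting input makes
the state and input of a controllable plant jointly exciting
\cite{wrmd05}.

\begin{lem}\label{pe}
There is a constant $C_0$ with the following property. Suppose that
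(\ref{plant}) holds at $T_p$ consecutive times, at which
$\chi_i(t)u_i(t)\ge S>0$ for all $i$ and $|w(t)|\le S/C_0$. Then every
matrix $\Delta$ with $n+M$ columns satisfies
$S\|\Delta\|\le C_0\max_t|\Delta\psi(t)|$, with the maximum taken over those
times. The same holds for any time shift of $\chi$.
\end{lem}

\pf Let $\eta=[\eta_1,\eta_2]$ be a unit row vector, and put $N_0=0$ and
$g_j=\eta_1N_j+d_j\eta_2$. If $t-n,\ldots,t$ are among the given times, the
Cayley--Hamilton theorem gives
\[
\Big|\sum_{j=0}^nd_j\eta\psi(t-j)-\sum_{j=0}^ng_ju(t-j)\Big|\le CS/C_0.
\]
The linear map $\eta\mapsto(g_0,\ldots,g_n)$ is injective. Indeed, if all
$g_j$ vanish, then $\eta_2=0$ and $\eta_1H_j=0$ for $j\le n$, so
$\eta_1=0$. Choose $t$ so that the signs in $\chi(t-j)$ agree with those of
the nonzero entries of $g_j$ for $j=0,\ldots,n$. The second sum is then at
least $S/C$. For large $C_0$ we get $S\le C_0\max_t|\eta\psi(t)|$. For
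$\Delta\ne0$, apply this to $\eta=y^T\Delta/\|\Delta\|$, where $y$ is a
leading unit left singular vector. \epf

The next lemma bounds Stages 1 and 2 even when the estimate is arbitrarily
wrong. For an integer $J$ to be chosen, define
\[
W(t)=\max_{\max\{\tau,t-J\}\le s<t}|w(s)|,\qquad
\bar W=\max_{\tau\le s<\tau''}|w(s)|.
\]
Let $S(t)=W(t)+\sigma$ for $t\le\tau+J$, and $S(t)=W(t)$ for $t>\tau+J$.

\begin{lem}\label{safe}
There are $J$, $C$ and $c_1>0$ such that, in every cycle:

(i) $|x(t)|\le CS(t)$ on $[\tau,\tau'']$, $|u(t)|\le CS(t)$ on
$[\tau,\tau'')$, and $|x_m(t)|\le CS(t)$ on $[\tau',\tau'')$;

(ii) if Stage 2 is completed, then $\kappa\Phi\le C(\Phi+\bar W)$;

(iii) if $\bar W<c_1\sigma$ and $|\phi(\tau'')|\le\sigma$, then
$\Theta\in\cU$, $\|\Theta-\Theta^*\|\le C\bar W/\sigma$, Stage 2 is
completed, and $|x(\tau'')|\le C\bar W$; and

(iv) $|x(\tau'')|\le C(W(\tau'')+|\phi(\tau'')|)$.
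\end{lem}

\pf Stage 1 has fixed length. For $J\ge T_p$, this proves (i) on that
stage and for $x(\tau')$, and it gives
$\sigma'\le C(\sigma+\max_{\tau\le s<\tau'}|w(s)|)$.

For $\tau'\le t<\tau''$ the tests (\ref{test2}) hold. Together with
(\ref{m1}) and (\ref{m2}), they give
\begin{equation}
|x(t)|+|u(t)|+|x_m(t)|\le C\ell(t),\qquad|x(t+1)|\le C\ell(t)+|w(t)|.
\label{bylevel}
\end{equation}
Using $|\hat x(t)|\le|x(t)|+\sigma'$ in (\ref{m1}), we also have
\begin{equation}
\ell(\tau')\le\Gamma\sigma',\qquad
\ell(t)\le C\big(\ell(t-1)+|w(t-1)|\big),\quad\tau'<t<\tau''.
\label{step}
\end{equation}
If $\Theta\in\cU$, both the length of the maneuver and $\|\Theta\|$ are
bounded. The model equation, (\ref{m1}) and (\ref{m2}) then show that
\begin{equation}
\ell(t)\le C\sigma'\ \mbox{ throughout the maneuver, if }\Theta\in\cU.
\label{near}
\end{equation}

Let $J_0=T_p+h$, and let $W'(t)$ be the maximum of $|w(s)|$ over
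$\max\{\tau',t-J_0\}\le s<t$. We claim that, for every estimate $\Theta$,
\begin{equation}
\ell(t)\le C_1(\sigma'+W'(t)),\qquad\tau'\le t<\tau'',
\label{key}
\end{equation}
where $C_1\ge1$ is independent of $J$. If $t<\tau'+J_0$, iterate
(\ref{step}). Otherwise put $t_0=t-J_0$, so that (\ref{step}) gives
$\ell(t)\le C(\ell(t_0)+W'(t))$. The $T_p$ times $s=t_0,\ldots,t-h-1$
precede $\tau'+T$. At these times the input has the prescribed signs, and
its entries have magnitude at least $\ell(t_0)$. With
$\hat\psi=[\hat x^T,\hat u^T]^T$, the planned trajectory solves the
{\it true} plant equation with disturbance
\begin{equation}
\hat w(s)=(\Theta-\Theta^*)\hat\psi(s)
=w(s)-(x-\hat x)(s+1)+A(x-\hat x)(s).
\label{what}
\end{equation}
By (\ref{test2}), $|\hat w(s)|\le C(\sigma'+W'(t))$. If
$\ell(t_0)/(\sigma'+W'(t))$ exceeds a sufficiently large constant, Lemma
\ref{pe} applies to the planned trajectory with $\Delta=\Theta-\Theta^*$
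and yields $\Theta\in\cU$. Then (\ref{key}) follows from (\ref{near}). If
the ratio does not exceed that constant, (\ref{key}) follows from the bound
of $\ell(t)$ by $\ell(t_0)$. This proves the claim.

Since $\ell(t)\ge2^{t-\tau'+1}\sigma'$, (\ref{key}) implies
$\ell(t)\le2C_1W'(t)$ whenever $t-\tau'\ge\log_2C_1$. Fix an integer
$J\ge T_p+J_0+\log_2C_1+2$. Using this last bound for such $t$, and
(\ref{key}) for earlier $t$, we obtain
$\ell(t)\le C\min\{S(t),S(t+1)\}$ on $[\tau',\tau'')$. Now (\ref{bylevel})
proves (i).

If Stage 2 is completed, then
$\kappa\sigma'\le2^T\sigma'\le\ell(\tau'+T-1)\le C_1(\sigma'+\bar W)$.
Multiplying by $\Phi/\sigma'\le1$ proves (ii).

For (iii), the least-squares property gives
$|(\Theta-\Theta^*)\psi(t)|\le(1+\sqrt{T_p})\bar W$ in Stage 1. For small
$c_1$, Lemma \ref{pe} gives $\|\Theta-\Theta^*\|\le C\bar W/\sigma$ and
$\Theta\in\cU$. Thus Stage 2 is entered and has bounded length. Since
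$\sigma'\le C\sigma$, (\ref{near}) gives $|\hat w|\le C\bar W$. The identity
(\ref{what}) holds on all of $[\tau',\tau'')$ and is a recursion for
$x-\hat x$ with zero initial value. Hence
$|x(\tau'')-\hat x(\tau'')|\le C\bar W\le\sigma$ for small $c_1$. Both tests
pass at $\tau''$, so the stage is completed and $\hat x(\tau'')=0$.

For (iv), use (i) if $\tau''>\tau+J$. Otherwise $W(\tau'')=\bar W$. Then
either (iii) applies, or $\sigma\le\bar W/c_1+|\phi(\tau'')|$ and (i)
applies. \epf

Within Stage 3, a sufficiently accurate estimate provides a quadratic
Lyapunov function of the classical form. We use it to identify why a cycle
can end.

\begin{lem}\label{end}
There is $c_2>0$ with the following property. If a cycle ends at time
$\tau^+$, and $D^2=\sum_{s=\tau}^{\tau^+-1}(|w(s)|^2+|\delta(s)|^2)$, then
either $D\ge c_2\Phi$ or $|\phi(t)|>\Phi$ for some $t\le\tau^+$.
\end{lem}

\pf Suppose that $D<c_2\Phi$ and $|\phi(t)|\le\Phi$ for $t\le\tau^+$, where
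$c_2\le c_1$ will be chosen small. Then $0<\Phi\le\sigma$. By Lemma
\ref{safe}(iii), Stage 3 is reached, with
\begin{equation}
\Theta\in\cU,\qquad\|\Theta-\Theta^*\|\le CD/\Phi,\qquad|x(\tau'')|\le CD.
\label{good}
\end{equation}
Put $\tilde L=L-L^*$ and $y=\tilde L\phi$. From (\ref{err}), (\ref{law})
and (\ref{update}),
\[
e(t+1)=A_ce+\hat By+f,\qquad\epsilon=y+\hat B^+f,
\]
where $f=(A-\hat A)e+(B-\hat B)(Ke+y)+w-\delta$, and signals without an
argument are evaluated at $t$. The adaptive law gives
\[
\Phi^2\big(\|\tilde L(t+1)\|_F^2-\|\tilde L(t)\|_F^2\big)
\le-2y^T\epsilon+|\epsilon|^2=-|y|^2+|\hat B^+f|^2.
\]
By (\ref{lqr}) and Young's inequality, there is $C_2$, uniform on $\cU$,
such that
\[
e^T(t+1)Pe(t+1)-e^TPe\le-\tfrac12|e|^2+C_2(|y|^2+|f|^2).
\]
Consider $V=e^TPe+(C_2+1)\Phi^2\|\tilde L\|_F^2$. Since
$|f|\le Cc_2(|e|+|y|)+|w|+|\delta|$, a small $c_2$ ensures
\begin{equation}
V(t+1)-V(t)\le-\tfrac12|e|^2-|y|^2+C|f|^2
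\le-\tfrac14|e|^2+C(|w|^2+|\delta|^2).
\label{dV}
\end{equation}
The map $\Theta\mapsto L_0$ is Lipschitz on $\cU$. For small $c_2$,
(\ref{good}) therefore gives $\|L_0-L^*\|\le1$, $|e(\tau'')|\le2\Phi$ and
$V(\tau'')\le4p\Phi^2+CD^2$. Summing (\ref{dV}) and reducing $c_2$ if
needed, we obtain
\[
V(\tau^+)+\tfrac14\sum_{s=\tau''}^{\tau^+-1}|e(s)|^2\le5p\Phi^2.
\]
As $V\ge|e|^2+|y|^2$, it follows that
$\sum_{s=\tau''}^{\tau^+}|e(s)|^2\le20p\Phi^2\le\kappa^2\Phi^2$ and that,
at time $\tau^+$,
\[
|Ke+L\phi|\le\sqrt p\,|e|+|y|+\|L^*\|\Phi\le(5p+1+\|L_0\|)\Phi\le\kappa\Phi.
\]
All tests (\ref{test3}) pass at $\tau^+$, a contradiction. \epf

\noindent{\bf Proof of Theorem \ref{main}}: It remains to verify (iv) for
this controller. Let cycle $k=0,1,\ldots$ start at $\tau_k$, with constants
$\Phi_k$ and $\sigma_k$. Each cycle lasts at least $T_p$ steps. Fix $t$,
and let $q$ be the cycle that supplies $u(t)$. Over the times $s<t$ at
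which cycle $k$ supplies the input, let $W_k$ be the maximum of $|w(s)|$
and $D_k^2$ the sum of $|w(s)|^2+|\delta(s)|^2$. Then $W_k\le D_k$. For
this proof, set $\Phi_{q+1}=3\|x_m\|_\infty$, so that
$\Phi_0\le\cdots\le\Phi_{q+1}$.

We have
\begin{equation}
\sigma_0=|x(0)|+\Phi_0,\qquad\sigma_{k+1}\le C(W_k+\Phi_{k+1}),\quad k<q.
\label{next}
\end{equation}
If cycle $k$ ends at its time $\tau''$, the inequality follows from Lemma
\ref{safe}(iv). Otherwise (\ref{test3}) gives $|x|+|u|\le3\kappa\Phi_k$ at
time $\tau_{k+1}-1$, and it follows from Lemma \ref{safe}(ii) and
(\ref{plant}). Lemma \ref{safe}(i), (ii) and (\ref{test3}) also give
$|x(t)|+|u(t)|\le C(\sigma_q+W_q)$. With (\ref{next}), this proves
(\ref{linf}).

The contribution of cycle $k$ to $\sum_{s\le t}|e(s)|^2$ is at most
$C(\sigma_k^2+D_k^2+\Phi_{k+1}^2)$. For Stages 1 and 2, this follows from
Lemma \ref{safe}(i), because each $w(s)$ occurs in at most $J$ of the
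maxima $W(\cdot)$, and $|x_m|\le\Phi_{k+1}$ during the $T_p$ steps of
Stage 1. For Stage 3 it follows from (\ref{test3}) and Lemma
\ref{safe}(ii). Hence, by (\ref{next}),
\[
\sum_{s=0}^t|e(s)|^2\le C\Big(|x(0)|^2+\sum_{k=0}^qD_k^2+
\sum_{k=0}^{q+1}\Phi_k^2\Big).
\]
For $k<q$, Lemma \ref{end} gives $\Phi_k\le D_k/c_2$ or
$\Phi_{k+1}>2\Phi_k$. In both cases,
\[
\Phi_k^2\le D_k^2/c_2^2+(\Phi_{k+1}^2-\Phi_k^2).
\]
The differences telescope, and $\Phi_q\le\Phi_{q+1}=3\|x_m\|_\infty$. This
proves (\ref{l2}).

If $x_m=0$, every cycle ends at its time $\tau''$. Lemma \ref{safe}(iv) and
the convention $w(-1)=x(0)$ give
$\sigma_q\le C\max_{\tau_q-J\le s<\tau_q}|w(s)|$. In Lemma \ref{safe}(i),
$\sigma_q$ appears only if $t\le\tau_q+J$. This proves (\ref{fir}). \epf

\section{Applications to Model Reference Control}
In this section, we evaluate the condition for the matched plants of
\cite{t23}, and then illustrate it on plants that are not matched to a
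common model.

\subsection{Matched Plants}
\begin{prop}\label{bound}
For every $K\in R^{M\times n}$, $\nu(A,B)\le\max\{\|K\|,\rho(A+BK)\}$.
\end{prop}

\pf It suffices to consider $\rho(A+BK)<r<\rho(A)$ with $\|G\|_r<\infty$.
By continuity of the spectral radius, some $A+sBK$, $0<s<1$, has an
eigenvalue $z$ of modulus $r$. Then $I-sG(z)K$ is singular, and so
$1/\|G\|_r\le\|K\|$. \epf

Fix a stable reference model $x_m(t+1)=A_mx_m(t)+B_mr_m(t)$ with a bounded
input $r_m$, where $(A_m,B_m)$ is controllable and $B_m$ has full column
rank. Let $\cP$ be any nonempty family of plants satisfying
\begin{equation}
A+BK_1^{*T}=A_m,\qquad BK_2^*=B_m
\label{match}
\end{equation}
with $K_2^*$ nonsingular. Assumption (A1) then holds, and $x_m$ is feasible.
For $M=1$, write $k_1^*$ and $k_2^*$ for the nominal gains.

\begin{cor}\label{mrac}
(i) If $\|K_1^*\|$ is bounded on $\cP$, then Theorem \ref{main}(iv) holds.
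No sign, bound or structure of $K_2^*$ is required.

(ii) For $M=1$, a Lyapunov design for $\cP$ exists if and only if
\[
\sup_\cP\frac{|k_1^*|}{1+|k_2^*|}<\infty.
\]
\end{cor}

\pf Proposition \ref{bound} gives $\nu\le\max\{1,\|K_1^*\|\}$, which proves
(i). For (ii), suppose first that the ratio is bounded. Where
$|k_2^*|\le1$, the gain $k_1^*$ is bounded. Where $|k_2^*|>1$, the matrix
$A=A_m-B_mk_1^{*T}/k_2^*$ is bounded, and $\nu\le\rho(A)$. So $\nu$ is
bounded on $\cP$.

Conversely, suppose that $\nu<\bar\nu$ on $\cP$, with $\bar\nu\ge1$. Let
$d_{mj}$ and $N_{mj}$ be the coefficients of Section 4.1 for $(A_m,B_m)$.
The rank-one update formulas for the determinant and the inverse give
\[
d_j=d_{mj}+k_1^{*T}N_{mj}/k_2^*,\qquad N_j=N_{mj}/k_2^*,\qquad 1\le j\le n.
\]
By controllability, $[N_{m1},\ldots,N_{mn}]$ is nonsingular. Hence
$|k_1^*/k_2^*|\le c(1+\max_j|d_j|)$, where $c$ now depends only on the
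reference model and $\bar\nu$. If $2\rho(A)<r_0$, the $d_j$ are bounded.
Otherwise Lemma \ref{index}(ii) at $r=r_0$ gives
$\max_j|d_j|\le c/|k_2^*|$. In both cases $|k_1^*|\le c(1+|k_2^*|)$.
Theorem \ref{main} completes the proof. \epf

\begin{rem}\rm
The assumptions of \cite{t23} restrict $k_2^*$ and leave $k_1^*$ free. For
a controllable reference model, Corollary \ref{mrac} shows that they admit
no Lyapunov design, even when $k_2^*$ is known exactly. This excludes the
update described in Remark \ref{taorem}. Moreover, by Theorem \ref{nec}, a
controller that keeps the undisturbed state bounded for all $k_1^*$ and all
initial states violates (\ref{weak}) on every one of these plants. \erem
\end{rem}

\subsection{Illustrative Examples}
{\bf First-order plants}. For $x(t+1)=ax(t)+bu(t)+w(t)$ with $b\ne0$, we
have $1/\|G\|_r=(|a|-r)/|b|$ for $r<|a|$. Thus $\nu=|a|/(1+|b|)$.

\medskip
{\bf A family with unbounded poles and unbounded stabilizing gains}. Let
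\[
A=\begin{bmatrix}a&0\\a^2&0\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\end{bmatrix},\qquad a>0.
\]
The second entry of $G$ is $a^2/(z(z-a))$. For $r<a$, this gives
$\|G\|_r\ge a^2/(r(a-r))\ge4$. Hence $\nu\le1/4$, and the whole family
admits a Lyapunov design. Yet the trace of $A+BK$ shows that
$a\le\|K\|+2\rho(A+BK)$ for every $K$. The criterion is therefore strictly
less restrictive than a uniform bound obtained from Proposition
\ref{bound}.

\medskip
{\bf The role of controllability}. Theorem \ref{main} fails if
controllability is weakened to stabilizability. Take the plants
$A=\mathrm{diag}\{0,2\}$, $B=[1,\varepsilon]^T$, $0<\varepsilon\le1$,
together with the stabilizable plant $A_0=0$, $B_0=[1,0]^T$. All have
$\nu\le2$. Suppose that a Lyapunov design exists, and let $x_m=0$. The
undisturbed trajectory of $(A,B)$ from $[0,1]^T$ is in $L^2$. It is also a
trajectory of $(A_0,B_0)$ with $w(t)=[0,x_2(t+1)]^T$. Since
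$u(t)=x_1(t+1)$ and $\|x_2\|_2\ge1$, inequality (\ref{gain}) for
$(A_0,B_0)$ gives $\|u\|_2^2\le2c\|x_2\|_2^2$, with $c$ independent of
$\varepsilon$. On the other hand, boundedness forces
$x_2(t)=-\varepsilon\sum_{s\ge t}2^{t-1-s}u(s)$, so
$\|x_2\|_2\le\varepsilon\|u\|_2$. These bounds conflict when
$2c\varepsilon^2<1$.

\section{Concluding Remarks}
For families of controllable discrete-time plants with exactly measured
state and an input matrix of full column rank, a bound on $\nu(A,B)$ is
exactly the prior knowledge that a deterministic controller needs for
finite-gain adaptive state tracking. In the matched single-input problem,
this is a bound on $|k_1^*|/(1+|k_2^*|)$. The continuous-time Lyapunov
design needs no such bound, which explains why it has no discrete-time
counterpart under the same assumptions.

The controller uses switching and a probing sequence of exponential length,
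and persistent disturbances can restart the probing indefinitely. Its
global storage function is defined variationally; the explicit quadratic
function applies only within Stage 3 with an accurate estimate. Efficient
designs with moderate gains, and the corresponding criterion for
stabilizable families, remain open.

\end{document}
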